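\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\upd}{\mathit{upd}}
\newcommand{\view}{\mathit{view}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\EX}{\mathsf{EX}}

\begin{document}

\title{When Symmetry Avoids State Explosion in Program Repair:\\
A Classification of Singly-Indexed Linear-Time Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the following problem. A fixed finite-state process template is instantiated $n$ times. Controllable transitions are to be removed from the global state graph, possibly after adding finite memory, so that all remaining executions satisfy a fixed specification. The graph has exponentially many states, but only polynomially many up to symmetry. We determine exactly when the problem can be solved, for every template, in time polynomial in $n$. The classification covers all Boolean combinations of regular properties of the whole system and statements ``the trace of every process has the regular property $W$.''

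When memory may be added, the only obstacle is a pattern that generalizes strong fairness. Without the pattern, every repairable program has a symmetric repair with a constant number of extra bits per process, and one can be found in polynomial time. With the pattern, some fixed template requires exponential time. When only deletion is allowed, there is one more obstacle: if memory ever helps for the specification, then some fixed template requires nondeterministic exponential time. The latter bound also holds for model repair with one fixed symmetric CTL formula, so no complete translation of that problem to SAT runs in subexponential time. All lower bounds are unconditional, and both criteria are decidable.
\end{abstract}

\section{Introduction and Motivation}

Attie and Saklawi \cite{AS07} repair a concurrent program by deleting transitions from its global state graph, and use a SAT solver to choose the transitions. Their method is complete, covers supervisory control, and can be asked for a symmetric solution. Its input, however, is a graph whose size is exponential in the number $n$ of processes.

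If the processes are identical, a model checker avoids this explosion by recording only how many processes are in each local state. Attie and Cocke \cite{AC22} carried the idea over to repair: they repair the quotient under symmetry and lift the result. This gives up completeness, because a symmetric program may have only asymmetric repairs. We ask when a repair method, of any kind, can be both complete and polynomial in $n$.

\textbf{Our contribution.}
We answer this question for all \emph{singly-indexed linear-time specifications}. These are the Boolean combinations of regular properties of the whole system and statements that every process has a given regular property. The specification and the process template are fixed, and $n$ is the input.

We call a specification \emph{wild} if it contains a certain pattern of three nested loops, and \emph{tame} otherwise. The basic wild specification is strong fairness: every process that requests infinitely often is served infinitely often. Mutual exclusion with starvation freedom under a weakly fair scheduler is tame. We prove the following.

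\begin{enumerate}
\item For a tame specification, a program that has any repair with memory has a symmetric repair with a constant number of extra bits per process. One can decide whether a repair exists, and construct it, in time polynomial in $n$.

\item For a wild specification, every set of integers that is decidable in time $2^{O(n)}$ is, up to finitely many exceptions, the set of sizes at which some template has a repair with memory. There is also a template whose symmetric repairs need $\log_2 n-O(1)$ bits per process.

\item Suppose that only deletion is allowed. If memory never helps for the specification, the two time bounds above apply unchanged. Otherwise the sets of repairable sizes are, up to finitely many exceptions, exactly the sets decidable in nondeterministic time $2^{O(n)}$.

\item All these nondeterministic sets also arise in the setting of \cite{AS07,AC22}, with every transition deletable and one fixed CTL formula over symmetric propositions.
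\end{enumerate}

The time hierarchy theorems turn items 2--4 into unconditional lower bounds. In contrast, model checking is polynomial in $n$ for all of these specifications.

As in model repair and supervisory control, our repairs are centralized: the decision to disable a transition may depend on the whole global state. The degree of the polynomial in item 1 depends on the template and the specification. The hard templates test and set a shared variable atomically, and they have steps that the linear-time specification does not observe.

\textbf{Related work.}
Symmetry reduction for model checking is developed in \cite{CEFJ96,ES96}, and its counter form in \cite{ET99}. Emerson and Sistla \cite{ES97} showed that it remains effective under both weak and strong fairness. Our results separate these two kinds of fairness for repair.

The closest work is \cite{AC22}, which matches the substructures of the quotient with certain symmetric substructures of the original graph. Eyzell and Cury \cite{EC01} exploit symmetry in the supervisory control framework of \cite{RW87}. In \cite{ARSTU15,EF17}, symmetry is a requirement on the solution. Parameterized synthesis and repair \cite{JB14,JSV21} seek one implementation for all $n$. Here $n$ is given, and the repair may depend on $n$ and may distinguish between processes. We know of no earlier classification for this problem.

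The proofs use several known tools. Alternating chains of loops are due to Wagner \cite{Wag79}, and resetting a set of visited states is the breakpoint idea of Miyano and Hayashi \cite{MH84}. Lemma~\ref{lem:order} is a form of the latest appearance record argument \cite{GH82,DJW97}. Casares et al.~\cite{CPPST24} encode order constraints by Rabin pairs in the same way to prove lower bounds for explicit games. Guessing an order on an unordered set goes back to Fagin \cite{Fag74}.

Section~\ref{sec:prelim} defines programs and specifications. Section~\ref{sec:repair} states the classification and gives the repair algorithm. Section~\ref{sec:ext} treats CTL, verification, and a specification with two indices. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:background} states the known facts (F1)--(F5) that they use.

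\section{Preliminaries}
\label{sec:prelim}

Running times are measured as functions of the number $n\ge1$ of processes, so $n$ may be regarded as written in unary. Fix a finite alphabet $\Sigma$, and let $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$.

\begin{definition}[Template]
A \emph{template} $P$ has a finite set $Q$ of local states, a finite set $X$ of values of a shared variable, initial elements $q_{\mathrm{in}}\in Q$ and $x_{\mathrm{in}}\in X$, and a threshold $\theta\ge1$. A \emph{global state} is a tuple $s=(x,q_1,\dots,q_n)$. Its \emph{view} $\view(s)$ consists of $x$ and, for each $q\in Q$, the number of processes in $q$, truncated at $\theta$.

The template has finitely many \emph{arcs} $(q,B,x',q')$, where $B$ is a set of views. If $\view(s)\in B$, such an arc lets one process move from $q$ to $q'$ and set the shared variable to $x'$. Each arc is either controllable or uncontrollable.

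The template also has labeling functions $\lambda_0$ and $\lambda$ with values in $\Sigma\cup\{\varepsilon\}$, where $\varepsilon$ is the empty word. In state $s$ the system \emph{emits} $\lambda_0(\view(s))$ and process $i$ emits $\lambda(\view(s),q_i)$.
\end{definition}

We write $M_n(P)=(s_0,S,R)$ for the resulting graph, where $s_0=(x_{\mathrm{in}},q_{\mathrm{in}},\dots,q_{\mathrm{in}})$. A state with no enabled arc is given a self-loop. A transition is \emph{uncontrollable} if some uncontrollable arc generates it. Along an infinite path, the emitted letters form a \emph{global trace} $w_0\in\Sigma^\infty$ and \emph{local traces} $w_1,\dots,w_n\in\Sigma^\infty$.

The permutations of $\{1,\dots,n\}$ act on $M_n(P)$. An orbit of states is determined by $x$ and the number of processes in each local state. Thus there are at most $|X|(n+1)^{|Q|}$ orbits.

\begin{definition}[Specification]
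A set $W\subseteq\Sigma^\infty$ is \emph{regular} if $W\cap\Sigma^*$ is regular and $W\cap\Sigma^\omega$ is $\omega$-regular. A \emph{specification} $\eta$ is a Boolean combination of atoms ``$w_0\in W$'' and ``$w_i\in W$ for all $1\le i\le n$,'' where the sets $W$ are regular. We write the second kind of atom as $\forall i\,W$.
\end{definition}

This includes all Boolean combinations of formulae $\bigwedge_i\varphi(i)$, where $\varphi(i)$ is an LTL formula about the view and the local state of process $i$.

Given a deterministic automaton and a word $w$, let $\lim(w)$ be the set of states visited infinitely often if $w$ is infinite, and the singleton of the last state if $w$ is finite. For each $\eta$ we fix one deterministic automaton $(D,d_{\mathrm{in}},\delta)$ without self-loops such that $\lim(w)$ determines whether $w\in W$, for every $W$ in $\eta$. One can take the product of a DFA and a deterministic Muller automaton for each $W$, together with a bit that flips on every letter. We put $\delta(d,\varepsilon)=d$.

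A \emph{loop} is a set of the form $\lim(w)$. For a loop $\ell$ and $d\in\ell$, a \emph{tour of $\ell$ from $d$} is a word that leads from $d$ back to $d$ and visits exactly the states of $\ell$. Tours always exist, and the tour of a singleton is empty.

The \emph{limit} of a path is the tuple $Z=(\lim(w_0),\dots,\lim(w_n))$. The truth of $\eta$ on the path depends only on $Z_0$ and the set $\cL=\{Z_1,\dots,Z_n\}$. We denote this truth value by $\eta(Z)$ or by $\eta(Z_0,\cL)$.

\section{The Repair Problem for Identical Processes}
\label{sec:repair}

\begin{definition}[Repair]
Let $M=M_n(P)$. A \emph{subtractive repair} of $M$ is a set $R'\subseteq R$ such that
\begin{itemize}
\item $R'$ contains all uncontrollable transitions and at least one transition out of each state, and
\item every infinite $R'$-path from the initial state satisfies $\eta$.
\end{itemize}
A \emph{monitor} consists of a finite set $U$, an element $u_0\in U$, and a map $\upd:U\times R\to U$. The graph $M\times U$ starts in $(s_0,u_0)$ and has the transitions $(s,u)\to(t,\upd(u,(s,t)))$ for $(s,t)\in R$. It inherits labels and controllability from $M$. A \emph{repair with memory} is a monitor together with a subtractive repair of $M\times U$.

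A repair with memory is \emph{symmetric} if $U=U_0\times C^n$, and $u_0$, $\upd$ and the retained transitions are invariant under permuting the processes together with their components in $C$. It uses $\log_2|C|$ \emph{bits per process} and $\log_2|U_0|$ \emph{shared bits}.
\end{definition}

\begin{definition}[Repair problems]
$\Del(P,\eta)$ is the set of $n$ for which $M_n(P)$ has a subtractive repair. $\Mem(P,\eta)$ is the set of $n$ for which it has a repair with memory. We call $\eta$ \emph{memoryless} if $\Del(P,\eta)=\Mem(P,\eta)$ for every template $P$.
\end{definition}

Repair can be seen as a game. A state with an uncontrollable transition belongs to the \emph{environment}, whose moves there are the uncontrollable transitions. At every other state the \emph{controller} moves along any transition. The controller wins a play that satisfies $\eta$. Removing further paths never harms a repair, so repairs with memory exist iff the controller has a finite-memory winning strategy. Subtractive repairs exist iff it has a positional one.

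\subsection{Complexity of the Repair Problem}

\begin{definition}[Tame and wild]
\label{def:wild}
A specification $\eta$ is \emph{wild} if there are a loop $\ell_0$, loops $\ell\subseteq\ell'\subseteq\ell''$, and a set $\cL$ of loops that contains $\ell$ and $\ell''$, such that
\[
\eta(\ell_0,\cL)\ \ne\ \eta(\ell_0,\cL\cup\{\ell'\}).
\]
Otherwise $\eta$ is \emph{tame}.
\end{definition}

For strong fairness, the three loops describe a process that is idle, one that only requests, and one that requests and is served. For sets of integers, we write $N=^*N'$ if they differ in finitely many elements.

\begin{theorem}[Repair with memory]
\label{thm:mem}
For every specification $\eta$ and template $P$, the set $\Mem(P,\eta)$ is decidable in time $2^{O(n^2)}$. Moreover:
\begin{enumerate}
\item Let $\eta$ be tame. There is a constant $c$, depending only on $\eta$, such that $M_n(P)$ has a symmetric repair with at most $c$ bits per process and $c$ shared bits whenever $n\in\Mem(P,\eta)$. For each fixed $P$, one can decide whether $n\in\Mem(P,\eta)$, and construct such a repair, in time polynomial in $n$.
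\item Let $\eta$ be wild.
\begin{enumerate}
\item For every set $N$ decidable in deterministic time $2^{O(n)}$, there is a template $P$ with $\Mem(P,\eta)=^*N$.
\item There is a template $P$ such that $\Mem(P,\eta)$ contains all large $n$, but every symmetric repair of $M_n(P)$ uses at least $\log_2n-O(1)$ bits per process, however many shared bits it uses.
\end{enumerate}
\end{enumerate}
\end{theorem}

The reason for part 2 is that $n$ processes can hold a tape of length $n$ once they are linearly ordered. A symmetric program cannot store an order. A wild specification, however, lets two opposing players keep each other to an order that is stored nowhere in the program.

\begin{theorem}[Subtractive repair]
\label{thm:del}
For every specification $\eta$ and template $P$, the set $\Del(P,\eta)$ is decidable in nondeterministic time $2^{O(n)}$. If $\eta$ is not memoryless, then for every set $N$ decidable in nondeterministic time $2^{O(n)}$ there is a template $P$ with $\Del(P,\eta)=^*N$.
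\end{theorem}

\begin{corollary}
\label{cor:main}
For every specification $\eta$:
\begin{enumerate}
\item $\Mem(P,\eta)$ is decidable in polynomial time for every $P$ iff $\eta$ is tame.
\item $\Del(P,\eta)$ is decidable in polynomial time for every $P$ iff $\eta$ is tame and memoryless.
\end{enumerate}
In either item, if the condition fails, then for some $P$ no algorithm runs in time $2^{o(n)}$. If $\eta$ is not memoryless, then for some $P$ no algorithm computes, in time $2^{o(n)}$, a propositional formula that is satisfiable iff $n\in\Del(P,\eta)$.
\end{corollary}

In particular, tameness does not depend on the automaton chosen for $\eta$.

\begin{proposition}
\label{prop:decide}
It is decidable whether a specification is tame, and whether it is memoryless.
\end{proposition}

\subsection{Symmetric Repair for Tame Specifications}

The quotient of $M_n(P)$ forgets which process is which, so a path in it does not determine the truth of $\eta$. For tame $\eta$, we restore the missing information with a symmetric monitor of constant size per process. We order the tuples $Y=(Y_0,\dots,Y_n)$ of subsets of $D$ by componentwise inclusion.

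\begin{definition}[Rank]
The \emph{rank} $\rho(Y)$ is the largest $k\ge0$ for which there are tuples of loops $Z^1\subseteq\dots\subseteq Z^k\subseteq Y$ such that $\eta(Z^j)$ is false for odd $j$ and true for even $j$.
\end{definition}

The rank is monotone, and it is invariant under permuting $Y_1,\dots,Y_n$. Let $H=1+|D|+2\cdot3^{|D|}$.

\begin{lemma}
\label{lem:rank}
\begin{enumerate}
\item A tuple $Z$ of loops satisfies $\eta$ iff $\rho(Z)$ is even.
\item A table of $\rho$, indexed by orbits of tuples, can be computed in time polynomial in $n$.
\item If $\eta$ is tame, then $\rho(Y)\le H$ for all $n$ and all $Y$.
\end{enumerate}
\end{lemma}

\begin{definition}[The monitor $U_\eta$]
For each $i\in\{0,\dots,n\}$, the monitor stores the automaton state $d_i$ reached on the part of $w_i$ emitted so far. It also stores sets $Y_i^1,\dots,Y_i^H\subseteq D$, each initially $\{d_i\}$. Write $Y^k=(Y_0^k,\dots,Y_n^k)$, and say that \emph{level $k$ fires} if $\rho(Y^k)\ge k$.

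On each transition, the monitor first updates all $d_i$. Then it treats each level $k$ as follows. If the level fired before the transition, it resets $Y_i^k:=\{d_i\}$ for all $i$. Otherwise it adds $d_i$ to $Y_i^k$ for all $i$.

The \emph{priority} of a state of $M_n(P)\times U_\eta$ is the largest level that fires, or $0$ if none does.
\end{definition}

The monitor is symmetric, with $U_0=C=D\times(2^D)^H$.

\begin{lemma}
\label{lem:parity}
Let $\eta$ be tame. An infinite path from the initial state of $M_n(P)\times U_\eta$ satisfies $\eta$ iff the largest priority that occurs on it infinitely often is even.
\end{lemma}

Owners and priorities are constant on orbits. So the orbits of $M_n(P)\times U_\eta$ form a parity game, the \emph{quotient game}. It has a move from $o$ to $o'$ if some state of $o$, and hence every state of $o$, has a move into $o'$.

A positional controller strategy $\sigma$ in this game defines a set $R_\sigma$ of transitions. At an environment state, $R_\sigma$ keeps the uncontrollable transitions. At a controller state in orbit $o$, it keeps the transitions into $\sigma(o)$. Figure~\ref{fig:alg} gives the algorithm.

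\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\begin{tabbing}
mm\=mm\=\kill
\underline{$\textsc{SymRepair}(P,\eta,n)$}:\\[1ex]
\>compute the table of $\rho$;\\
\>build the quotient game of $M_n(P)\times U_\eta$ and solve it;\\
\>\textbf{if} the environment wins from the initial orbit \textbf{then}\\
\>\>\textbf{return} ``failure''\\
\>\textbf{else}\\
\>\>let $\sigma$ be a positional winning strategy of the controller;\\
\>\>\textbf{return} the tables of $\rho$ and $\sigma$, which describe $(U_\eta,R_\sigma)$
\end{tabbing}
\end{minipage}}
\caption{Symmetric repair for a tame specification.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Soundness]
\label{thm:sound}
Let $\eta$ be tame. If $\textsc{SymRepair}(P,\eta,n)$ does not fail, then $(U_\eta,R_\sigma)$ is a symmetric repair of $M_n(P)$.
\end{theorem}

\begin{theorem}[Completeness]
\label{thm:complete}
Let $\eta$ be tame. If $M_n(P)$ has a repair with memory, symmetric or not, then $\textsc{SymRepair}(P,\eta,n)$ does not fail.
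\end{theorem}

\section{Extensions of the Classification}
\label{sec:ext}

\subsection{CTL Model Repair}

In the model repair problem of \cite{AS07}, every transition may be deleted. The goal is a total substructure, with the same initial state, that satisfies a CTL formula. Let
\[
\eta^*=\AG(\mathit{fork}\Rightarrow(\EX\,\mathit{left}\wedge\EX\,\neg\mathit{left}))\ \wedge\bigwedge_{\beta\in\{0,1\}}\AG(\mathit{in}_\beta\Rightarrow\AF\,\mathit{out}_\beta).
\]

\begin{theorem}
\label{thm:ctl}
Let $N$ be decidable in nondeterministic time $2^{O(n)}$. There are a template $P$ with only controllable arcs, and an interpretation of the propositions of $\eta^*$ as predicates on its shared variable, with the following property. For $n\ge3$, the structure $M_n(P)$ has a total substructure that satisfies $\eta^*$ at $s_0$ iff $n\in N$.
\end{theorem}

The propositions are invariant under all permutations, so $\eta^*$ is admissible for the quotient method of \cite{AC22}. It can be model checked on the quotient in time polynomial in $n$. By (F3), however, no extension of that method yields a complete translation to SAT in time $2^{o(n)}$.

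\subsection{Verification and Symmetric Deletion}

Verification does not suffer from state explosion, even for wild specifications. Neither does the SAT encoding, if one asks only for a symmetric subtractive repair. The first statement below is in the spirit of \cite{ES97}.

\begin{proposition}
\label{prop:verify}
Fix any specification $\eta$ and template $P$. Whether all paths of $M_n(P)$ from $s_0$ satisfy $\eta$ is decidable in time polynomial in $n$. Whether $M_n(P)$ has a permutation-invariant subtractive repair is decidable in nondeterministic time polynomial in $n$.
\end{proposition}

\subsection{Two Process Indices}

With two indices, a safety property can already be hard. \emph{First-come-first-served} requires, for all $i\ne j$, that if $i$ emits its first $\mathit{req}$ before $j$ does, then $j$ does not emit $\mathit{grant}$ before $i$ has done so.

\begin{proposition}
\label{prop:fcfs}
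For every set $N$ decidable in deterministic time $2^{O(n)}$, there is a template $P$ such that, for $n\ge2$, $M_n(P)$ has a repair with memory for first-come-first-served iff $n\in N$.
\end{proposition}

\section{Examples}
\label{sec:ex}

\subsection{Safety, Starvation Freedom and Strong Fairness}

Say that $W$ \emph{accepts} a loop $\ell$ if the words with limit $\ell$ are in $W$. Call $W$ \emph{convex} if, for all loops $\ell\subseteq\ell'\subseteq\ell''$, it accepts $\ell'$ whenever it accepts $\ell$ and $\ell''$.

If the two values in Definition~\ref{def:wild} differ, then for some atom $\forall i\,W$ the set $W$ accepts all of $\cL$ and rejects $\ell'$. Hence a specification is tame if the sets in all its atoms $\forall i\,W$ are convex. Its global atoms may be arbitrary. Conversely, the single atom $\forall i\,W$ is wild if $W$ is not convex, by taking $\cL=\{\ell,\ell''\}$.

Conditions of the form $\lim(w)\cap F\ne\emptyset$ and $\lim(w)\subseteq F$ are convex. They express safety, response, recurrence and persistence. So the specification
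\[
\text{mutual exclusion}\ \wedge\ \big(\text{all processes move infinitely often}\Rightarrow\text{all requests are served}\big)
\]
is tame.

Let $\Inf(a)$ be the set of words with infinitely many occurrences of $a$, and let $\Sigma=\{o,r,g\}$. Strong fairness, $\Inf(r)\Rightarrow\Inf(g)$, is not convex. In the automaton that stores the last letter and the parity of the length, the limits of $o^\omega$, $(oor)^\omega$ and $(oorrg)^\omega$ are nested, and only the middle one is rejected.

\subsection{All Four Classes Occur}

The barrier specification of \cite{AS07}, stated for $n$ processes, forbids certain views. It is a global invariant, so it is tame and memoryless. The negation of strong fairness is a Rabin condition, so it is memoryless by (F1).

Now take two processes and a single state, entered once per round, in which the controller selects one of them. The selected process emits $g$ and the other emits $r$. Alternating satisfies both $\forall i\,\Inf(g)$ and strong fairness. Every subtractive repair leaves a path that always selects the same process. So neither specification is memoryless. Table~\ref{tab} summarizes the results.

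\begin{table}[ht]
\centering
\small
\begin{tabular}{lccll}
\hline
Specification & Tame & Memoryless & With memory & Deletion only\\
\hline
barrier invariant & yes & yes & polynomial & polynomial\\
$\forall i\,\Inf(g)$ & yes & no & polynomial & nondet.\ exponential\\
$\neg\forall i\,(\Inf(r)\Rightarrow\Inf(g))$ & no & yes & exponential & exponential\\
$\forall i\,(\Inf(r)\Rightarrow\Inf(g))$ & no & no & exponential & nondet.\ exponential\\
\hline
\end{tabular}
\caption{Worst-case repair time in $n$, for a fixed template.}
\label{tab}
\end{table}

\section{Conclusions}
\label{sec:conc}

For singly-indexed linear-time specifications, symmetry always removes state explosion from verification. It does so for repair with memory exactly when the specification is tame, and for subtractive repair exactly when it is also memoryless. For a property as simple as ``every process is served infinitely often,'' allowing a constant number of extra bits per process lowers the cost of complete repair from nondeterministic exponential to polynomial time.

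The polynomial has a large degree, and we have not implemented the algorithm. For CTL and for specifications with two indices we have proved lower bounds but no classification. Repair under atomic read/write restrictions is not addressed.

\small
\normalsize

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rank}.}

\begin{proof}
(1) Let $k=\rho(Z)$. If $\eta(Z)$ had the value required at position $k+1$, we could append $Z$ to a longest chain. So $\eta(Z)$ is true if $k$ is even and false if $k$ is odd.

(2) Let $m$ be the largest rank of a tuple obtained from $Y$ by deleting one element from one component, or $0$ if all components are empty. Consecutive members of a chain are distinct, so only the last member can equal $Y$. Hence $\rho(Y)=m+1$ if $Y$ is a tuple of loops and $\eta(Y)$ has the value required at position $m+1$. Otherwise $\rho(Y)=m$. There are at most $2^{|D|}(n+1)^{2^{|D|}}$ orbits of tuples. We evaluate this recurrence on one representative of each, in order of increasing $\sum_i|Y_i|$.

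(3) Take a chain $Z^1\subseteq\dots\subseteq Z^k$ as in the definition of rank. Refine it so that each step replaces one component by a strictly larger loop. Call a step \emph{critical} if it changes the value of $\eta$. There are at least $k-1$ critical steps, and at most $|D|$ steps change component $0$.

Fix loops $A\subsetneq B$. We claim that at most two critical steps change the loop of a process from $A$ to $B$. Suppose there are three. Components only grow, so the steps belong to three distinct processes. Consider the moment of the second step. The process of the first step has some loop $\ell''\supseteq B$, and the process of the third has some loop $\ell\subseteq A$. Let $\ell_0$ be component $0$ at that moment. Let $\cL$ be the set of loops of all processes except the one that changes. Then $\ell,\ell''\in\cL$ and
\[
\eta(\ell_0,\cL\cup\{A\})\ne\eta(\ell_0,\cL\cup\{B\}).
\]
One of these two values differs from $\eta(\ell_0,\cL)$. So $\eta$ is wild, with $\ell'=A$ or $\ell'=B$, a contradiction.

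There are at most $3^{|D|}$ pairs $A\subsetneq B$. Therefore $k-1\le|D|+2\cdot3^{|D|}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:parity}.}

\begin{proof}
Let $Z$ be the limit of the path. Whether $w_i$ is finite or infinite, $Z_i$ is the set of values that $d_i$ takes at infinitely many positions of the path. Fix $1\le k\le H$.

Suppose that level $k$ fires infinitely often. From some point on, $d_i\in Z_i$ for all $i$. After the next reset, $Y^k\subseteq Z$ holds forever. At a later firing we get $\rho(Z)\ge\rho(Y^k)\ge k$.

Suppose that level $k$ fires finitely often. Then $Y^k$ eventually only grows, so eventually $Y^k\supseteq Z$ and the level does not fire. Hence $\rho(Z)\le\rho(Y^k)<k$.

Thus level $k$ fires infinitely often iff $k\le\rho(Z)$. Since $\rho(Z)\le H$, the largest priority that occurs infinitely often is $\rho(Z)$. Now apply Lemma~\ref{lem:rank}(1).
\end{proof}

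\subsection{Proof of Theorems~\ref{thm:sound} and~\ref{thm:complete}, and of the upper bounds in Theorem~\ref{thm:mem}.}

\begin{proof}
\emph{Soundness.} The set $R_\sigma$ is invariant under permutations and contains all uncontrollable transitions. It is total, because every state of a controller orbit $o$ has a move into $\sigma(o)$. An $R_\sigma$-path from the initial state projects to a play that follows $\sigma$ and has the same priorities. By Lemma~\ref{lem:parity}, the path satisfies $\eta$.

\emph{Completeness.} If the algorithm fails, then by (F1) the environment has a positional winning strategy $\tau$ in the quotient game. Suppose that a repair with some monitor $U$ exists. Build a path in it, running $U_\eta$ alongside $U$. At a controller state, take any retained transition. At an environment state, let $o$ be the current orbit in $M_n(P)\times U_\eta$, and take an uncontrollable transition into $\tau(o)$. Such a transition exists, and the repair retains it. The path projects to a play that follows $\tau$. By Lemma~\ref{lem:parity} it violates $\eta$, a contradiction.

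\emph{Theorem~\ref{thm:mem}(1).} The set $C$ depends only on $\eta$. The quotient game has at most $|X||C|(n+1)^{|Q||C|}$ positions. The moves of each position are computed from one representative, using the table of $\rho$. There are at most $H+1$ priorities, so (F1) solves the game in polynomial time.

\emph{The general bound.} For any $\eta$, extend $M_n(P)$ by $d_0,\dots,d_n$ only. This gives a Muller game with $2^{O(n)}$ positions, whose colors are the $(n+1)|D|$ pairs $(i,d)$. A position carries $n+1$ colors, so we replace it by a sequence of $n+1$ positions with one color each. By (F1), the game is solved in time $2^{O(n^2)}$ and finite memory suffices.
\end{proof}

\subsection{Programming with Templates}

We describe the hard templates as \emph{set programs}. A set program has a finite control, which may include variables with finite domains. It also has finitely many \emph{set variables}, which hold sets of processes and are initially empty. Besides deterministic updates of the control, it has the following instructions.

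\begin{itemize}
\item \emph{Assign} a Boolean combination of set variables to a set variable.
\item \emph{Test} whether a set variable is empty.
\item \emph{Pick}: the controller copies one element of a nonempty set variable into an empty one.
\item \emph{Choose}: the controller selects one of two next instructions.
\item \emph{Fork}: the environment selects one of two next instructions.
\item \emph{Emit}: the system emits a given letter or $\varepsilon$. Each process emits a letter or $\varepsilon$, determined by the set variables that contain it.
\end{itemize}

A set program is compiled into a template with $\theta=1$. The shared variable holds the control. A local state holds one membership bit per set variable, and a mark. An assignment takes two sweeps. In the first, each unmarked process rewrites its bit and marks itself. When the view shows that all processes are marked, the second sweep removes the marks. Every order of these steps leads to the same state. Each other instruction takes one transition. Only forks are uncontrollable, and only states at an emit instruction emit letters.

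Each configuration of the set program thus corresponds to exactly one global state. So strategies, and also positional strategies, transfer in both directions.

The controller can \emph{list} a set by picking and removing its elements one at a time. With a fork at each listed element, the environment can select any subset, or any single element of a nonempty set, whatever order the controller uses. A sequence of emit instructions lets different classes of processes emit different fixed words.

\subsection{Proof of Theorem~\ref{thm:mem}(2).}
\label{app:wild}

Consider an infinite sequence of ordered pairs $(a_t,b_t)$ of distinct elements of a finite set. Call an element \emph{starved} if it equals $a_t$ for infinitely many $t$ and equals $b_t$ for only finitely many.

\begin{lemma}
\label{lem:order}
\begin{enumerate}
\item If $a_t<b_t$ for all $t$, in one fixed linear order, then some element is starved.
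\item Let $<_t$ be linear orders such that $b_t<_ta_t$, and $<_{t+1}$ arises from $<_t$ by making $b_t$ the largest element. Then no element is starved.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $a$ be the least element that occurs in infinitely many pairs. Whenever $b_t=a$, the pair contains a smaller element. This happens finitely often, so $a$ is starved.

(2) Suppose that $b_t\ne a$ for all large $t$. From then on, the set of elements below $a$ never grows, and it shrinks whenever $a_t=a$. So $a_t=a$ holds only finitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}(2)]
Take $\ell_0,\ell,\ell',\ell'',\cL$ from Definition~\ref{def:wild}. Then $\ell'\notin\cL$. Let $h=|\cL|$ and $n\ge h+2$. Fix $d\in\ell$, and let $v,v',v''$ be tours of $\ell,\ell',\ell''$ from $d$.

Both programs below begin in the same way. The controller picks $h$ \emph{background} processes, one for each loop in $\cL$. The other processes are \emph{workers}. Each worker emits a word that leads the automaton to $d$. Each background process emits a word that leads to a state of its loop, and the system does the same for $\ell_0$.

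All later emissions occur in \emph{signals}. In a signal, the system and the background processes each emit a tour of their loop, and each worker emits one of $v,v',v''$. In particular, in $\mathit{signal}(a,b)$ worker $a$ emits $v'$, worker $b$ emits $v''$, and the other workers emit $v$.

Consider a play with infinitely many signals. A worker has limit $\ell'$ if it emits $v'$ infinitely often and $v''$ finitely often. Otherwise its limit is $\ell$ or $\ell''$. So the value of $\eta$ is $\eta(\ell_0,\cL\cup\{\ell'\})$ if some worker has limit $\ell'$, and $\eta(\ell_0,\cL)$ if none does. These values differ. We give the name \emph{Prover} to the player who wins in the first case, and \emph{Refuter} to the other. Either of them may be the controller.

\emph{Part (a).} Let $N'=N$ if Prover is the controller, and let $N'$ be the complement of $N$ otherwise. By (F2), there is an alternating machine, all of whose branches halt, that accepts the blank tape of length $n-h$ iff $n\in N'$.

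The program makes repeated \emph{attempts} to simulate this machine. Each worker holds one tape symbol, initially blank. The workers are partitioned into sets $\mathit{Left}$, $\mathit{Head}$ and $\mathit{Right}$. An attempt starts with the least worker in $\mathit{Head}$ and all others in $\mathit{Right}$. To move right, the program moves the head worker to $\mathit{Left}$, and moves the least worker of $\mathit{Right}$ to $\mathit{Head}$. Moving left is symmetric and uses the greatest worker of $\mathit{Left}$. Emptiness tests detect the ends of the tape. Prover resolves the existential choices of the machine, and Refuter resolves the universal ones.

The program finds a least or greatest element by listing the set and comparing each element with the current candidate. It has no order of its own, so it performs a comparison as follows.

\begin{quote}
Prover claims that one of the two workers, say $a$, is smaller than the other, $b$. Refuter agrees or objects. If Refuter agrees, the claim is used. If Refuter objects, the program executes $\mathit{signal}(a,b)$ and starts a new attempt.
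\end{quote}

If an attempt reaches an accepting state, the program repeats forever the signal in which all workers emit $v'$, and Prover wins. If it reaches a rejecting state, the program repeats the signal in which all workers emit $v$, and Refuter wins. As long as the claims used in an attempt agree with one linear order, the attempt simulates the machine correctly.

Suppose that the machine accepts. Prover fixes a linear order, makes only true claims, and follows a winning strategy for the existential choices. Every attempt then ends in an objection or in acceptance. If some attempt accepts, Prover wins. Otherwise there are infinitely many objections. By Lemma~\ref{lem:order}(1) some worker is starved, so it has limit $\ell'$, and Prover wins.

Suppose that the machine rejects. Refuter keeps a linear order in memory and objects exactly to the claims that contradict it. After $\mathit{signal}(a,b)$, Refuter makes $b$ the largest element. The order is constant during an attempt, so each attempt is correct until it ends. Refuter follows a winning strategy for the universal choices, so every attempt ends in an objection or in rejection. If some attempt rejects, Refuter wins. Otherwise there are infinitely many objections. By Lemma~\ref{lem:order}(2) no worker is starved, and Refuter wins.

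Both strategies use finite memory. Hence the controller wins iff $n\in N$.

\emph{Part (b).} The program repeats the following round. The environment selects two distinct workers. The controller arranges them as an ordered pair $(a,b)$, and $\mathit{signal}(a,b)$ is executed. By Lemma~\ref{lem:order}, whoever arranges the pairs can make some worker starve, and can also make none starve, whichever pairs are offered. So the controller wins with finite memory for all $n\ge h+2$.

Suppose that a symmetric repair has $|Q||C|<n-h$. Consider any reachable state $z$ of the repaired graph at the start of a round. Two workers $a,b$ have the same local state and the same memory component, so the transposition of $a$ and $b$ fixes $z$. The environment can select these two. Hence some retained path from $z$ completes the round with $\mathit{signal}(a,b)$ or with $\mathit{signal}(b,a)$. Its image under the transposition is also a retained path from $z$, and has the opposite signal.

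We can therefore build a retained path on which we arrange the pair ourselves in every round. By Lemma~\ref{lem:order}, we can make this path violate $\eta$, a contradiction. So $|C|\ge(n-h)/|Q|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:verify} and of the upper bound in Theorem~\ref{thm:del}.}

\begin{proof}
Let $R'\subseteq R$. Extend each state by $d_0,\dots,d_n$, by a tuple $Z$ of loops that never changes, and by a tuple $Y$. The initial states are those over $s_0$ in which $\eta(Z)$ is false. The tuple $Y$ collects the values of the $d_i$, and is reset to their current values whenever $Y\supseteq Z$.

A path has limit $Z$ iff eventually $d_i\in Z_i$ always holds for all $i$, and $Y$ is reset infinitely often. So some $R'$-path violates $\eta$ iff the extended graph has a reachable cycle that contains a reset and on which $d_i\in Z_i$ always holds for all $i$. This can be tested in time $2^{O(n)}$. Guessing $R'$ gives the upper bound of Theorem~\ref{thm:del}.

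If $R'$ is invariant under permutations, then so are the extended graph and the two conditions on the path. Every path of the quotient lifts to a path of the extended graph, so the test can be run on the quotient, which has polynomial size. Taking $R'=R$ gives the first claim of the proposition. For the second, guess $R'$ as a subset of the polynomially many orbits of transitions. Check that it is total and contains the uncontrollable transitions, and run the same test.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:del}.}

Fix a set $N$ decidable in nondeterministic time $2^{O(n)}$. We first build a channel through which a subtractive repair can pass one bit exactly when $n\in N$.

\begin{lemma}
\label{lem:channel}
There is a terminating set program \textsc{Channel}, which emits nothing, with the following properties for $n\ge3$. It starts in one of two configurations, given by a bit $\beta$. It passes through exactly one configuration from a designated set of \emph{cells}. The controller then writes a new value of $\beta$, and all other data of the program are cleared.
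\begin{enumerate}
\item If $n\in N$, the controller has a positional strategy that always restores the initial value of $\beta$.
\item If $n\notin N$, then under every total set of transitions that retains all forks, some cell is reachable from both initial configurations.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k$ and the tiles from (F4). Given a linear order on the processes, read a set of processes as an $n$-bit number. Read a $k$-tuple $x=(x_1,\dots,x_k)$ of sets as a number in base $2^n$, with the least significant digit first. The conditions $x=0$, $x<2^n$ and $x=2^{kn}-1$ do not depend on the order, and emptiness tests decide them.

For a process $p$ and a set $L$, let $\mathit{step}(x,x',p,L)$ hold if, for some $j$:
\begin{itemize}
\item the digits below $j$ are full in $x$ and empty in $x'$;
\item the digits above $j$ agree; and
\item $L\subseteq x_j$, $p\notin x_j$, and $x'_j=(x_j\setminus L)\cup\{p\}$.
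\end{itemize}
This relation does not depend on the order either. Under any order, $x'=x+1$ iff $\mathit{step}(x,x',p,\{a:a<p\})$ holds for some $p$.

Define a CNF formula $F_n$. It has variables $O_{a,b}$ for distinct processes $a,b$, and $V_{t,x,y}$ for tiles $t$ and $k$-tuples of sets $x,y$. Its clauses are the following.
\begin{enumerate}
\item For distinct $a,b,c$: $\ O_{a,b}\vee O_{b,a}$, $\ \neg O_{a,b}\vee\neg O_{b,a}$, and $\neg O_{a,b}\vee\neg O_{b,c}\vee O_{a,c}$.
\item For all $x,y$: the disjunction of $V_{t,x,y}$ over the tiles $t$ allowed at $(x,y)$.
\item For all $y$, all horizontally incompatible $t,t'$, and all $x,x',p,L$ with $\mathit{step}(x,x',p,L)$:
\[
\bigvee_{a\in L}O_{p,a}\ \vee\bigvee_{a\notin L\cup\{p\}}O_{a,p}\ \vee\ \neg V_{t,x,y}\ \vee\ \neg V_{t',x',y}.
\]
There are analogous clauses for the vertical direction.
\end{enumerate}
The first group says that $O$ is a linear order. The order literals in a clause of the third group are then all false exactly when $L=\{a:a<p\}$. So the third group says that adjacent positions carry only compatible tiles. Hence $F_n$ is satisfiable iff a tiling exists, that is, iff $n\in N$.

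Each clause and each literal is described by a tag from a fixed finite set and a fixed number of sets of processes. A set program can check whether such a description is valid. \textsc{Channel} works as follows.
\begin{itemize}
\item If $\beta=1$, the environment selects a clause, and the controller selects a literal in it. An invalid description is replaced by a clause $O_{a,b}\vee O_{b,a}$.
\item If $\beta=0$, the environment selects a variable, and the controller selects one of its two literals.
\end{itemize}
The program then stores the selected literal in a canonical form and erases everything else, including $\beta$. The resulting configuration is the cell of that literal.

Let $n\in N$, and fix a satisfying assignment. The controller selects a true literal if $\beta=1$ and a false one if $\beta=0$. At a cell, it writes the truth value of the literal. This strategy is positional, because the clause or variable stays stored until the selection is complete.

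For part 2, let $T_\beta$ be the set of literals whose cells are reachable from the initial value $\beta$. Then $T_1$ meets every clause, and $T_0$ contains a literal of every variable. If the two sets were disjoint, $T_1$ would contain no complementary pair, and $F_n$ would be satisfiable.
\end{proof}

\begin{proof}[Proof of the lower bound]
Since $\eta$ is not memoryless, some $M=M_m(P')$ has a repair with memory but no subtractive repair. Let $r$ be least such that $M$ has a repair whose monitor has at most $2^r$ states. Then $r\ge1$. Fix such a repair, with $U=\{0,1\}^r$.

Let $n\ge\max(m,3)$. In the new program, the controller first picks $m-1$ processes for the roles $2,\dots,m$. All remaining processes have role $1$. The finite control holds a state $(s,u)$ of $M\times U$, initially $(s_0,u_0)$. The program repeats the following round.
\begin{enumerate}
\item The system emits what it emits in state $s$ of $M$. Each process with role $j$ emits what process $j$ emits in $s$.
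\item \textsc{Channel} is run on the last bit of $u$. The roles, $s$, and the other bits of $u$ are left unchanged.
\item The owner of $s$ selects a move $(s,t)$ of the game on $M$. The control becomes $(t,\upd(u,(s,t)))$.
\end{enumerate}
A path of this program has the same global trace, and the same set of local traces, as the path of $M$ that it simulates. So the two paths agree on $\eta$.

Let $n\in N$. The controller restores the bit in step 2, and follows the fixed repair of $M\times U$ in step 3. This is a positional winning strategy.

Let $n\notin N$, and suppose that $R'$ is a subtractive repair. Fix an assignment of roles that $R'$ allows. For each state $s$ of $M$ and each $\bar u\in\{0,1\}^{r-1}$, Lemma~\ref{lem:channel}(2) gives a cell that is reachable in step 2 from both $(s,\bar u0)$ and $(s,\bar u1)$. Fix such a cell, and a bit $f(s,\bar u)$ that $R'$ allows the controller to write there. If $s$ belongs to the controller, also fix a move $g(s,\bar u)$ that $R'$ allows in step 3 from $(s,\bar uf(s,\bar u))$.

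Define a monitor $U'=\{0,1\}^{r-1}$ for $M$. It starts with the first $r-1$ bits of $u_0$. On a transition $(s,t)$, it replaces $\bar u$ by the first $r-1$ bits of $\upd(\bar uf(s,\bar u),(s,t))$. In $M\times U'$, keep the uncontrollable transitions at environment states and the moves $g(s,\bar u)$ at controller states.

By induction on the number of rounds, each retained path is simulated by an $R'$-path that always passes through the fixed cells. Hence each retained path satisfies $\eta$. This is a repair of $M$ with $2^{r-1}$ monitor states, which contradicts the choice of $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ctl}.}

\begin{proof}
The program forks to select $\beta$, visits a location labeled $\mathit{in}_\beta$, and runs \textsc{Channel}. It then stays forever in a location labeled $\mathit{out}_{\beta'}$, where $\beta'$ is the bit written. Label every fork instruction with $\mathit{fork}$. Give it two fresh target locations, and label exactly one of them with $\mathit{left}$. Finally, make all arcs controllable.

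If $n\in N$, the strategy of Lemma~\ref{lem:channel}(1), with all forks retained, gives a total substructure that satisfies $\eta^*$.

Conversely, let a total substructure satisfy $\eta^*$. By the first conjunct, it retains both transitions of every reachable fork. We may restore all transitions out of unreachable states. If $n\notin N$, Lemma~\ref{lem:channel}(2) gives a cell that is reachable from both $\mathit{in}_0$ and $\mathit{in}_1$. Every path from that cell must then reach both $\mathit{out}_0$ and $\mathit{out}_1$, which is impossible.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}.}

\begin{proof}
The polynomial bounds follow from Theorem~\ref{thm:mem}(1) and the definition of memoryless. If $\eta$ is wild, apply Theorem~\ref{thm:mem}(2a) to the deterministic set of (F3). This gives the lower bound for $\Mem$, and also for $\Del$ if $\eta$ is memoryless.

If $\eta$ is not memoryless, apply Theorem~\ref{thm:del} to the nondeterministic set of (F3). An algorithm running in time $2^{o(n)}$ would contradict (F3). So would a translation to SAT in that time, since one could then guess and check an assignment in nondeterministic time $2^{o(n)}$.
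\end{proof}

\subsection{Proof of Proposition~\ref{prop:decide}.}

\begin{proof}
Tameness is a finite condition on the loops of $D$, and the loops are computable.

For the second claim, let $L_n$ be the $\omega$-regular language over $(\Sigma\cup\{\varepsilon\})^{n+1}$ that $\eta$ defines for $n$ processes. We first show that $\eta$ is memoryless iff every $L_n$ is positional, in the sense of (F5). If every $L_n$ is positional, then $\eta$ is clearly memoryless.

Suppose that $L_n$ is not positional. By (F5), there is a finite one-player game $G$ in which no positional strategy wins from all winning vertices. Write a set program that assigns $n$ roles and lets the environment select a winning vertex. It then lets the controller play $G$ in the finite control, and emits the edge labels. With $n$ processes, this program has a repair with memory. A subtractive repair would give a positional strategy that wins from all winning vertices. So $\eta$ is not memoryless.

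It remains to bound $n$. Given such a game $G$, call a finite edge-labeled graph a \emph{plan} if each node has one outgoing edge, the graph maps homomorphically to $G$, and each winning vertex has a designated preimage whose path is in $L_n$. A disjoint union of winning lassos is a plan. Take a plan with the fewest nodes. Its homomorphism is not injective, since otherwise it would give a positional strategy that wins from all winning vertices. So two nodes $p\ne q$ have the same image.

Identify $p$ and $q$, keeping both outgoing edges. In the resulting game $G'$, all designated nodes are winning, and there are just two positional strategies. By minimality of the plan, each of them loses from some designated node. So four infinite words, two in $L_n$ and two outside it, show that no positional strategy of $G'$ wins from all winning vertices.

For each of the four words and each loop that is the limit of one of its local traces, retain one process with that limit. Erase all other processes from the labels. This preserves the value of $\eta$ on the four words. Hence $L_{n'}$ is not positional for some $n'\le4\cdot2^{|D|}$. These finitely many languages can be tested by (F5).
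\end{proof}

\subsection{Proof of Proposition~\ref{prop:fcfs}.}

\begin{proof}
The controller lists all processes, and each emits $\mathit{req}$ in turn. Let $<$ be the order of these requests. The program then makes one attempt at the simulation of Appendix~\ref{app:wild}, for the set $N$, with all processes as workers and the controller as Prover. The attempt ends in one of three ways, after which nothing more is emitted.
\begin{itemize}
\item After an objection to the claim that $a$ is smaller than $b$, the controller must list all processes with $a$ before $b$. Each emits $\mathit{grant}$ in turn.
\item After acceptance, no grant is emitted.
\item After rejection, the environment selects one process, which emits $\mathit{grant}$.
\end{itemize}
If $n\in N$, the controller makes its claims according to $<$ and follows a winning strategy for the machine. It answers an objection by granting in the order $<$. So it wins.

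If $n\notin N$, the environment follows a winning strategy for the machine and objects to the first claim that contradicts $<$. Such an objection forces a violation. If there is no such claim, the attempt rejects, and the environment selects a process that did not request first.
\end{proof}

\section{Technical Background}
\label{app:background}

\begin{description}
\item[(F1) Games \cite{GH82,Zie98}.]
In a Muller game, the winner of a play depends on the set of colors seen infinitely often. Finite Muller games are determined with finite-memory strategies. A game with $K$ positions and $k$ colors can be solved with $(Kk)^{O(k)}$ steps and evaluations of the winning condition. In a parity game with $k$ priorities, both players have positional optimal strategies, computable in time $K^{O(k)}$. A player who wins with a Rabin condition wins positionally.

\item[(F2) Alternation \cite{CKS81}.]
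Deterministic time $2^{O(n)}$ equals alternating space $O(n)$. We use the following form, obtained by tape compression and a step counter. Let $N$ be in this class and let $h$ be a constant. Then some alternating machine, started on a blank tape of exactly $n-h\ge1$ cells whose ends it can detect, halts on all branches and accepts iff $n\in N$.

\item[(F3) Time hierarchies.]
The deterministic and nondeterministic time hierarchy theorems hold for unary languages; see \cite{Zak83} for the latter. In particular, some set of integers is decidable in deterministic time $2^{O(n)}$ but not in deterministic time $O(2^n)$. The same holds for nondeterministic time.

\item[(F4) Tilings.]
Let $N$ be decidable in nondeterministic time $2^{O(n)}$. There are a constant $k$ and a finite set of tiles, with horizontal and vertical compatibility relations, such that $n\in N$ iff the square $\{0,\dots,2^{kn}-1\}^2$ has a compatible tiling by allowed tiles. The set of tiles allowed at $(x,y)$ is nonempty. It depends only on which of the following hold: $x=0$, $x<2^n$, $x=2^{kn}-1$, $y=0$, $y=2^{kn}-1$. This is the standard encoding of computations by tiles \cite{vEB97}, applied to a nondeterministic one-tape machine that accepts $1^{2^n}$ iff $n\in N$, in time polynomial in $2^n$.

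\item[(F5) Positional languages \cite{CO24}.]
A language is \emph{positional} if, in every edge-labeled game with that objective, the protagonist has a single positional strategy that wins from all its winning vertices. Positionality of an $\omega$-regular language is decidable. It holds iff it holds over the finite games in which the protagonist owns every vertex.
\end{description}

\end{document}
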